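# The Criss-Cross Method Can Be Exponential under Every Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The criss-cross method of Fukuda and Terlaky solves a sufficient linear complementarity problem of order $n$ in at most $2^n-1$ iterations, given any linear ordering of the complementary pairs. We show that this bound cannot be made subexponential by choosing the ordering well. For every large $n$ there is a nondegenerate problem with a P-matrix, of polynomial size, on which the method makes $2^{\Omega(n)}$ pivots from the standard basis under each of the $n!$ orderings. In particular, Murty's least-index method is exponential on this problem however its ordering is randomized. In contrast, the flexible version of the method, which reorders "zero intervals" as it proceeds, has a run of at most $n$ pivots on every nondegenerate P-matrix problem.

## 1 Introduction

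Given a rational $n\times n$ matrix $A$ and a rational $n$-vector $b$, the linear complementarity problem LCP$(A,b)$ asks for a solution of

$$w=Az+b,\qquad z\ge 0,\quad w\ge 0,\quad z^Tw=0. \tag{1.1}$$

Fukuda and Terlaky [8] proved a duality theorem for (1.1), and for its oriented matroid abstraction, under a weak form of sufficiency. Their constructive proof uses the criss-cross method, whose only parameter is a linear ordering of the $n$ complementary pairs. They end with the bound $2^n-1$ on the number of iterations, and with the observation that the ordering may be changed within certain intervals during the run. When $A$ is a P-matrix, i.e., all its principal minors are positive, the method is the least-index method of Murty [11].

The bound $2^n-1$ is attained by an example of Murty [12]. The standard examples, however, depend on a bad ordering. Fukuda and Namiki [7] showed that Murty's example takes only $n$ steps in expectation under a random ordering. Foniok, Fukuda, Gärtner and Lüthi [5] showed that the highly cyclic examples of Morris [10] take $O(n^2)$ steps under every ordering, and left open whether a random ordering gives a subexponential bound for all P-matrices. The recent exponential example of Chen and Xia [2] is solved in one step after renumbering.

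For the simplex method, Friedmann, Hansen and Zwick [6] obtained a lower bound of $2^{\tilde\Omega(\sqrt n)}$ for Bland's rule with a random ordering. In the bounds of Disser, Loho, Maat and Mosis [4] for ranking-based rules, the ordering is part of the example. Black [1] constructed one linear program that defeats the steepest edge rule for a whole class of norms, which is close in spirit to our aim.

Our purpose is to prove that there may be no good ordering at all. We give a P-matrix problem on which every ordering, even one chosen with knowledge of the solution, leads from the standard basis to $2^{\Omega(n)}$ pivots. The exponent is optimal up to a constant factor. It follows that the reordering proposed in [8] can be exponentially stronger than every fixed ordering. One ingredient of the example is chosen at random, so the construction is not fully explicit.

The proof has three steps. Section 3 gives a game that is exponentially long for almost every ordering. Section 4 builds two problems with a common matrix such that, for every ordering, one of the two runs plays a long game. Section 5 merges the two problems into one. In Sections 3 and 5 we use a ring of three parts, each inhibiting the next. This mechanism goes back to the cyclic examples of Stickney and Watson [13] and Morris [10].

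## 2 LCP Ordering Theorem

Throughout the paper all LCPs have P-matrices. We identify a complementary basis with the set $S$ of indices $i$ for which $z_i$ is basic, and call it simply a *basis*. These indices are *on* and the others are *off*. The standard basis is $\emptyset$.

An index is *violated* if its basic variable is negative, and *strictly satisfied* if it is positive. The vector $b$ is *nondegenerate* if no basic variable vanishes in any basis. Adding $(\delta,\delta^2,\dots,\delta^n)$ for small $\delta>0$ makes $b$ nondegenerate and preserves all nonzero signs. We call this *perturbing* $b$.

Every principal pivot transform of a P-matrix has a positive diagonal. Hence the criss-cross method makes only diagonal pivots, and each iteration toggles the least violated index. We write $T(A,b,S,<)$ for the number of pivots in the run from $S$ under the ordering $<$.

For a set $I$ of indices, the *face* $F(S,I)$ consists of the bases that agree with $S$ outside $I$. A member *solves* the face if no index of $I$ is violated in it. We use the following standard facts; see [3, 11, 13].

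**Property 2.1.**

(1) *Every face is solved by some basis, and all such bases give the same vector $(z,w)$. For nondegenerate $b$ the basis is unique.*

(2) *If $I$ is an initial segment of the ordering, then the run from $S$ reaches a solution of $F(S,I)$, and pivots only in $I$ until then.*

We also use repeatedly that a pivot in an arbitrary set $I$ is made on the least violated index of $I$. Thus, as long as the signs in $I$ are those of some smaller problem, the pivots in $I$ follow the run for that problem.

**Theorem 2.2 (LCP Ordering Theorem):** *Let $c=10^{-9}$. For every sufficiently large $n$ there are a rational $n\times n$ P-matrix $A$ and a nondegenerate rational vector $b$, of size polynomial in $n$, such that*

$$T(A,b,\emptyset,<)\ \ge\ 2^{cn}\qquad\text{for every ordering }<. \tag{2.2}$$

P-matrices are sufficient, so these problems satisfy the hypotheses of all the theorems of [8].

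For comparison we give two upper bounds. Recall the *flexible method* of [8, Section 5]. It keeps a $0/1$ vector $L$, initially zero. A pivot on $i$ sets $L_i=1$, and sets $L_j=0$ for all $j<i$. At any time, consecutive indices on which $L$ vanishes may be permuted.

**Proposition 2.3.** *Let $A$ be a P-matrix of order $n$, let $b$ be nondegenerate with solution basis $S^*$, and let $S$ be any basis.*

(1) *Some ordering gives fewer than $2\cdot3^{n/2}$ pivots from $S$.*

(2) *The flexible method has a run from $S$ with exactly $|S\triangle S^*|\le n$ pivots.*

**Proof.** (1) As in the product algorithm of Szabó and Welzl [14], we treat two indices at a time. Suppose the indices outside $I$ have been ordered and placed above $I$. Their pivots cut the run into stretches. Each stretch leads from a basis to the solution of its $I$-face, and its two ends do not depend on the ordering of $I$.

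Take $i,j\in I$ and a stretch whose ends differ in the set $D$. Put $i$ at the top of $I$ and $j$ next. Then $i$ is pivoted once if $i\in D$, and otherwise not at all. The index $j$ is pivoted at most once in each resulting piece, and an odd number of times exactly when $j\in D$. Under the two orders of $i,j$, the stretch therefore splits into $3$ and $3$ pieces if $i,j\in D$, into $1$ and $1$ if $i,j\notin D$, and into at most $4$ and $2$ otherwise. So one of the two orders at most triples the total number of stretches. Repeating this proves (1).

(2) Let $I$ be an initial segment on which $L=0$, and let $D$ be the set in which the current basis differs from the solution of its $I$-face. We show by induction on $|I|$ that $|D|$ pivots suffice to reach this solution. If $D\neq\emptyset$, move $D$ to the bottom and let $i$ be its largest element. By induction, solve the $(D\setminus\{i\})$-face in $d$ pivots, on distinct indices. Now $i$ is the least violated index, and its pivot clears $L$ on $D\setminus\{i\}$. By induction again, $|D|-1-d$ more pivots suffice. ∎

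The existence of a short sequence of admissible pivots is due to Stickney and Watson [13]. Part (2) says that the flexible method can follow one.

## 3 A Game on Words

A *letter* is a pair $(G,s)$ with *color* $G\in\{1,2,3\}$, taken modulo 3, and *sign* $s=\pm1$. Let $a=a_1\cdots a_N$ be a word. A *state* is a set $X$ of positions. Let $h_G(X)$ be the sum of the signs of the positions of color $G$ in $X$. The color $G$ is *high* if $h_G(X)\ge1$. It is *called* if $G-1$ is high and $G+1$ is not.

A position is *violated* if it lies in $X$ and its color is not called, or if it lies outside $X$ and its color is called. The game starts from the set of all positions of color 1, and repeatedly toggles the rightmost violated position. Let $\tau(a)$ be the number of steps.

**Lemma 3.1.** *Fix a state $X$ and $0\le t\le N$. Exactly one state agrees with $X$ on the positions $\le t$ and has no violated position $>t$. From $X$, the game reaches this state before it toggles a position $\le t$.*

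**Proof.** We check the criterion of [14]: if $X\ne X'$, then some position of $X\triangle X'$ is violated in exactly one of the two states. Suppose not. Then every color that meets $X\triangle X'$ is called in exactly one of them.

Whether a color is called depends only on the other two colors, so at least two colors meet $X\triangle X'$. No state calls both $G$ and $G+1$, since the first requires $G-1$ to be high and the second forbids it. Hence exactly two colors $G,G+1$ meet $X\triangle X'$, and each is called in one of the states. But then $G-1$ is high in only one of the states, although it does not meet $X\triangle X'$. This is a contradiction.

Thus, on the states that agree with $X$ up to $t$, the map to the set of violated positions $>t$ is injective, hence bijective. This gives the first claim. The second follows by downward induction on $t$. The game first reaches the state associated with $t+1$. If this is not the required state, it toggles position $t+1$ and then reaches the required state. ∎

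A *random letter* equals $(G,+)$ with probability $2/9$ and $(G,-)$ with probability $1/9$, for each $G$.

**Lemma 3.2.** *There is $\gamma>0$ such that, for large $N$, a word of $N$ independent random letters has $\tau(a)\ge2^{N/30000}$ with probability at least $1-e^{-\gamma N}$.*

**Proof.** Say that $X$ has *type* $(G,t)$ if $h_H(X\cap[1,t])=0$ for all colors $H$, and the members of $X$ beyond $t$ are exactly the positions of color $G$. Let $f(G,t)$ be one plus the number of steps from such a state to the state of Lemma 3.1. This number depends only on the type, and $f(1,0)=\tau(a)+1$.

Let $U(G,t)$ be the set of $u>t$ such that $a_u=(G,+)$ and the signs of color $G$ strictly between $t$ and $u$ sum to zero. We claim

$$f(G,t)\ \ge\sum_{u\in U(G,t),\ u\le N}f(G+1,u). \tag{3.3}$$

Take such a $u$, and consider the state that agrees with $X$ up to $u$ and contains exactly the positions of color $G+1$ beyond $u$. In it $h_G=1$ and $h_{G+2}=0$, so $G+1$ is the called color. By Lemma 3.1 the game reaches this state. It then toggles $u$ and arrives at type $(G+1,u)$. The next $f(G+1,u)-1$ steps are on positions beyond $u$. The stretches obtained for different $u$ are disjoint, which proves (3.3).

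Extend $a$ to an infinite random word. A *round* leads from $(G,t)$ to $(G+2,t'')$, where $t'=\min U(G,t)$ and $t''=\min U(G+1,t')$. If $t''\le N$, then $f(G,t)\ge f(G+2,t'')$ by (3.3). With probability $8/6561>1/1000$, the round consists of the four letters

$$(G,+)\ (G,-)\ (G,+)\ (G+1,+).$$

In that case $t+1,t+3\in U(G,t)$, and $t''=t+4$ lies in both $U(G+1,t+1)$ and $U(G+1,t+3)$. Hence $f(G,t)\ge2f(G+2,t'')$.

Successive rounds from $(1,0)$ are independent and identically distributed, up to rotation of the colors. The length of a round is the sum of two first passage times to $+1$ of a walk with steps in $\{-1,0,1\}$ and drift $1/9$. It therefore has mean 18 and an exponentially decreasing tail. By Chernoff's bound, with probability $1-e^{-\Omega(N)}$ the first $\lfloor N/20\rfloor$ rounds end by position $N$, and at least one thousandth of them have the above form. The lemma follows. ∎

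From now on let $N=r^2$, and divide $N$ *cells* into $r$ *segments* of $r$ cells each. A *program* assigns a letter to each cell.

Given an ordering of the cells, a *window* is a set of at least $N/2$ cells obtained by intersecting a union of segments with an initial segment of the ordering. Reading a program on a window, from the largest cell to the smallest, gives a word. The program is *good* for the ordering if all these words have $\tau\ge 2^{N/60000}$, and *bad* otherwise.

**Lemma 3.3.** *For large $r$ there are programs $\pi_1,\dots,\pi_r$ such that, for every ordering of the cells, fewer than $r/2$ of them are bad.*

**Proof.** Choose all letters independently at random. For a fixed ordering there are at most $2^r(N+1)$ windows, so each program is bad with probability at most $\beta=2^r(N+1)e^{-\gamma N/2}$. The probability that some ordering has at least $r/2$ bad programs is at most

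$$N!\,2^r\beta^{r/2}=\exp\big(O(N\log N)-\Omega(N^{3/2})\big)<1. \qquad ∎$$

## 4 Programs, Machines and a Pair of Problems

We now build an LCP that can execute any of these programs. It must tolerate a few indices that are ordered so high that they have not yet been pivoted.

We describe LCPs by equations $v_i=\max(f_i^0(v),f_i^1(v))$ with affine forms $f^0_i,f_i^1$, as is customary for stochastic games [9]. The complementary pair is $z_i=v_i-f_i^0(v)$ and $w_i=v_i-f^1_i(v)$. In a basis, $v_i$ equals its first form if it is off and its second form if it is on. It is violated exactly when the other form is larger.

Let $F^0,F^1$ be the coefficient matrices, and let $F_S$ consist of the rows selected by $S$. If

$$\det(I-F_S)>0\qquad\text{for all }S, \tag{4.4}$$

then eliminating $v$ gives an LCP with matrix $A=(I-F^1)(I-F^0)^{-1}$. This is a P-matrix, because $\det A_{SS}=\det(I-F_S)/\det(I-F^0)$. The constant terms of the forms affect only $b$.

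### The machine

A *machine* has a real *input* $y$ and six *lanes*, one for each letter. Each lane carries a value through the segments in turn. Put $\mu=1000$ and $\varepsilon_0=\mu^{-2N-2}$. The constants $\kappa,\Omega,C$ are fixed below.

**(M1) Decoders.** For $k=1,\dots,r$,

$$d_k=\max\Big(0,\ y-2k+\tfrac32-10r\sum_{l>k}d_l\Big).$$

**(M2) Closers.** Let $e_{G,s}$ be the final value of lane $(G,s)$. For each color $G$,

$$t_G=\max\Big(-C,\ \frac{e_{G,+}-e_{G,-}}{2+\varepsilon_0}\Big).$$

We use the abbreviations

$$x_G=\alpha_G+\tfrac34t_{G-1},\qquad \alpha_1=\tfrac52\sum_kd_k-\tfrac{11}4,\qquad\alpha_2=\alpha_3=1.$$

The *reference* of lane $(G,s)$ is $s\,t_G$. Lane $(G,+)$ starts with the value $x_G$, and lane $(G,-)$ with $-t_G+(x_G+t_G)/\mu$.

**(M3) Switches and cores.** A *switch* with inputs $u^0,u^1$ and *setting* $\chi:\{1,\dots,r\}\to\{0,1\}$ is a variable

$$\max\Big(u^0-\Omega\sum_{\chi(k)=1}d_k,\ \ u^1-\Omega\sum_{\chi(k)=0}d_k\Big).$$

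We say that program $k$ *selects* $u^{\chi(k)}$. A chain of five switches can select any one of six inputs.

Cell $j$ has two such chains. Under program $k$, the first selects the current value of lane $\pi_k(j)$, and the second selects the reference of that lane. Call their outputs $u_j$ and $\rho_j$. The *core* of the cell is

$$c_j=\max\big(u_j,\ \rho_j+(u_j-\rho_j)/\mu^2\big).$$

Six more switches give the new lane values. Under program $k$ they select $c_j$ for lane $\pi_k(j)$, and the old value for each other lane.

**(M4) Monitors and bypasses.** For each segment $\sigma$ and each $k$, the *monitor* is

$$g_{k\sigma}=\max(0,\theta_{k\sigma}),\qquad\theta_{k\sigma}=100d_k-20+\kappa\cdot(\text{sum of the $16r$ switches of }\sigma).$$

For each lane, let $\ell_0$ be its value before the first cell of $\sigma$, and $u^{\rm out}$ its value after the last cell. The *bypasses* are

$$\ell_k=\max\big(\ell_{k-1}-g_{k\sigma},\ \ u^{\rm out}-g_{k\sigma}+\theta_{k\sigma}\big),\qquad k=1,\dots,r.$$

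The lane leaves the segment with the value $\ell_r$.

The variables $d_k$, $g_{k\sigma}$ and $\ell_k$, over all segments and lanes, are called *private* to $k$. Altogether a machine has $24r^2+r+3$ variables. Every cycle of dependencies passes through a closer.

We check (4.4), first for $\kappa=0$. The decoders form a triangular system, and the monitors depend only on the decoders. In the block of $F_S$ belonging to the other variables, every row has absolute sum at most 1, and the rows of the closers have absolute sum less than 1. Since every cycle contains a closer, this block has spectral radius less than 1. So (4.4) holds for $\kappa=0$, and hence for small $\kappa$. The determinant does not involve $\Omega$ or $C$.

Fix such a $\kappa$ with $0<128r\kappa\le1$, and put $\Omega=400/\kappa$. Choose $C$ so large that the closers are strictly satisfied whenever all three are on and $|y|\le101r^2$. This is possible because the values in such bases do not involve $C$.

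Now fix $k$, and a set $Z$ of variables containing no closer and no variable private to $k$. A segment is *sound* if none of its switches in $Z$ has $\chi(k)=1$. The cores outside $Z$ in sound segments are *active*. A basis is *regular* if:

- all variables of $Z$ are off, and all closers are on;
- $d_k$ is the only decoder that is on;
- the monitors and bypasses that are on are exactly those private to $k$ in sound segments;
- each switch of a sound segment is on exactly when $\chi(k)=1$.

We call a variable *prescribed* if these conditions determine its state. We say that $y$ is *near* an integer if their distance is at most $10^{-3}$.

**Lemma 4.1.** *If $y$ is near $2k-1$ or $2k$, then in every regular basis all prescribed variables outside $Z$ are strictly satisfied. Moreover:*

(1) *If $y$ is near $2k$, then in every regular basis the basic variables of the active cores are nonzero. These cores are violated according to the rule of Section 3, with letters given by $\pi_k$ and with the cores that are on as the state.*

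(2) *If $y$ is near $2k-1$, then every basis in which $Z$ is off and no variable outside $Z$ is violated is regular, and the active cores that are on are exactly those of color 1.*

**Proof.** Consider a regular basis. The value $d_k=y-2k+\frac32$ is within $10^{-3}$ of $\frac12$ or $\frac32$, and the other decoders have negative second forms. So all decoders are strictly satisfied. Also $\alpha_1$ is within $0.0025$ of $-\frac32$ or $1$, respectively.

By (M4), the lanes pass through the sound segments and skip the others. A core that is off leaves its lane unchanged. A core that is on multiplies the deviation of its lane from the reference by $\mu^{-2}$.

Let $n_\pm$ be the number of active cores with letter $(G,\pm)$ that are on, and put $P=\mu^{-2n_+}$ and $Q=\mu^{-2n_--1}$. Then

$$e_{G,+}=t_G+P(x_G-t_G),\qquad e_{G,-}=-t_G+Q(x_G+t_G).$$

Hence (M2) gives

$$t_G=\lambda_Gx_G,\qquad\lambda_G=\frac{P-Q}{P+Q+\varepsilon_0}\in(-1,1). \tag{4.5}$$

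Since $P/Q=\mu^{1-2(n_+-n_-)}$, the number $\lambda_G$ is within $0.003$ of $-1$ if $G$ is high, and within $0.003$ of $+1$ otherwise.

From $x_G=\alpha_G+\frac34\lambda_{G-1}x_{G-1}$ we get $|x_G|\le8$. So all references, all lane values between segments, and all switches and cores of sound segments lie in $[-8,8]$. The switches of sound segments are strictly satisfied because $\Omega d_k>16$.

In an unsound segment, every switch and core is at most 8, whatever the states are. One switch has the wrong state and is at most $8-\Omega d_k$. Consequently $\theta_{k\sigma}\ge28$ for sound $\sigma$, and every other $\theta_{l\sigma}$ is at most $-19$. It follows that all monitors and bypasses are strictly satisfied. The closers are strictly satisfied by the choice of $C$. This proves the first assertion.

For an active core with letter $(G,s)$, the difference $u_j-\rho_j$ is a positive multiple of $x_G-st_G=(1-s\lambda_G)x_G$. So its second form is the larger one if $x_G<0$, and its first form is the larger one if $x_G>0$. Solving for $x_G$ gives

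$$\Big(1-\tfrac{27}{64}\lambda_1\lambda_2\lambda_3\Big)x_G=\alpha_G+\tfrac34\lambda_{G-1}\alpha_{G-1}+\tfrac9{16}\lambda_{G-1}\lambda_{G+1}\alpha_{G+1}. \tag{4.6}$$

Rounding the $\lambda$'s to $\pm1$, and $\alpha_1$ to $1$ or $-\frac32$, changes the right-hand side by less than $0.02$.

(1) For $(\lambda_{G-1},\lambda_{G+1})=(1,1),(1,-1),(-1,-1),(-1,1)$, the rounded values are $\frac{37}{16},\frac{19}{16},\frac{13}{16},-\frac5{16}$. Thus $x_G\neq0$, and $x_G<0$ exactly when $G$ is called.

(2) Take a regular basis in which the active cores that are on are those of color 1. Then $\lambda_2,\lambda_3$ round to 1. The rounded values for $G=1,2,3$ are

$$-\tfrac3{16},\qquad 1-\tfrac9{16}\lambda_1,\qquad \tfrac74-\tfrac{27}{32}\lambda_1 .$$

So all active cores are strictly satisfied. By Property 2.1(1), we can choose the states of the unprescribed variables of the unsound segments so that none of them is violated. The resulting basis solves the face in which $Z$ is off. Every other solution of this face gives the same vector, and so agrees with this basis at all strictly satisfied variables. ∎

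### Driving the input

The input of a machine will be supplied by other machines, which count their own pivots.

**Theorem 4.2 (Two Problems):** *For large $r$ there are a P-matrix $A$ of order $8(24r^2+r+3)$, nondegenerate vectors $b^1,b^2$ and bases $S^1,S^2$ such that, for every ordering $<$,*

$$T(A,b^1,S^1,<)+T(A,b^2,S^2,<)\ \ge\ 2^{r^2/60000}.$$

**Proof.** A *bank* consists of four machines with a common input, all using the programs of Lemma 3.3. List its $\nu=4(24r^2+r)$ non-closers as $v_1,\dots,v_\nu$, so that their forms involve only closers and earlier variables.

We define a second choice of constant terms for a bank, the *counting constants*. They are $0$ and $B^i$ in the two forms of $v_i$, and $0$ and $-B^{\nu+1}$ in the two forms of a closer. Suppose that these constants are used, that $y=0$, and that all closers are off. By induction on $i$, the forms of $v_i$ have the values $O(B^{i-1})$ and $B^i+O(B^{i-1})$ as $B\to\infty$. So for a large fixed $B$:

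(a) the non-closers that are off are violated, and all other variables are strictly satisfied;

(b) $Y(v)=\sum_iB^{-i}v_i$ is within $10^{-4}$ of the number of variables that are on.

Take two banks $U$ and $V$. Let the input of $V$ be $\delta Y(v^U)$, and the input of $U$ be $\delta Y(v^V)$. For small $\delta>0$, condition (4.4) still holds. This defines $A$.

To define $b^1$, give $U$ the counting constants multiplied by $1/\delta$. Give $V$ its original constants, and add $2r-\nu$ to its input. Let $S^1$ be the set of closers of $V$. Define $b^2,S^2$ in the same way with $U$ and $V$ exchanged.

Consider $b^1$. In the variables $(\delta v^U,v^V)$, the influence of $V$ on $U$ has coefficient $\delta^2$. So for small $\delta$, in every basis in which the closers of $U$ are off, (a) holds for $U$, and

$$\text{the input of $V$ is near }\ 2r-\#\{\text{non-closers of $U$ that are off}\}. \tag{4.7}$$

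Finally we perturb $b^1$ and $b^2$. Nonzero signs are preserved. In particular, an index that is not violated after the perturbation was not violated before it, so Lemma 4.1 remains applicable.

Fix an ordering, and let $u_1<\dots<u_{2r}$ be the $2r$ largest non-closers of $U$. By symmetry we may assume that fewer than $2r$ non-closers of $V$ exceed $u_1$. Then some machine $M$ of $V$ has fewer than $r/2$ non-closers above $u_1$. Order the cells of $M$ as their cores are ordered. By Lemma 3.3, there is a $k$ such that $\pi_k$ is good and no variable of $M$ private to $k$ exceeds $u_1$. Let $Z$ be the set of non-closers of $M$ above $u_{2k}$.

Follow the run for $b^1$ from $S^1$. No closer is ever pivoted, and each non-closer of $U$ is pivoted exactly once. The index $u_{2k}$ is violated until its pivot, so no larger index is pivoted earlier.

Just before that pivot, $Z$ is off and no variable of $M$ outside $Z$ is violated. By (4.7) the input is near $2k-1$. So Lemma 4.1(2) shows that the basis of $M$ is regular, and that the active cores are in the starting state of the game.

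After the pivot the input is near $2k$, and the run continues below $u_{2k}$ until no index there is violated. During this time the basis of $M$ stays regular. By Lemma 4.1(1), the active cores play the game to its end.

More than $r/2$ segments are disjoint from $Z$, so the active cores form a window. Since $\pi_k$ is good, there are at least $2^{N/60000}$ pivots. ∎

## 5 Relays, Rings and the Ordering Theorem

It remains to force one run to carry out both runs of Theorem 4.2. The difficulty is that any index introduced to control this process may itself be placed anywhere in the ordering. We use several copies of the problem, and show that the copy whose largest index is smallest is driven by the others.

Call a nondegenerate vector $p$ *graded at* $S^*$ if the indices can be numbered so that, in every basis $S\ne S^*$, the first index of $S\triangle S^*$ is violated. This numbering is unrelated to the pivot ordering. Clearly $S^*$ is then the solution.

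**Lemma 5.1.** *For every P-matrix and every basis $S^*$, some vector is graded at $S^*$. For every such vector there is a linear form in the nonbasic variables of $S^*$ that is positive at the basic solution of each $S\ne S^*$.*

**Proof.** After a principal pivot we may assume $S^*=\emptyset$. Take $p=(\delta,\delta^2,\dots)$ with $\delta$ small. If $i$ is the first index of $S$, then

$$z_i=-(A_{SS}^{-1})_{ii}\,\delta^i+O(\delta^{i+1})<0.$$

For the second claim, take the form $-\sum_i\delta'^{\,i}z_i$, in the numbering of the given vector, with $\delta'>0$ small. ∎

Below, the *full* basis of a problem is the set of all its indices, denoted by $E$. A copy of $A$ inside a larger system *has the signs of* $b$ if its basic variables have the same signs as in the corresponding basis of LCP$(A,b)$.

**Lemma 5.2 (Relay).** *Let $A$ be a P-matrix of order $m$, and let $b^1,\dots,b^R$ be nondegenerate with solutions $S^1,\dots,S^R$. There are a P-matrix $A'$ of order $2Rm$, a vector $p$ graded at $\emptyset$, and a vector $q$ graded at $E$, with the following property. For every ordering $<$ there is an ordering $\prec$ for $A$ such that*

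$$T(A',p,E,<)+T(A',q,\emptyset,<)\ \ge\ \sum_{k=2}^RT(A,b^k,S^{k-1},\prec).$$

**Proof.** Let $p^0$ and $q^0$ be graded for $A$ at the empty and the full basis, with forms $\psi(z)$ and $\varphi(w)$ from Lemma 5.1. On copies $U_1,\dots,U_R,V_1,\dots,V_R$, consider the homogeneous system

$$\begin{aligned}w^{U_j}&=Az^{U_j}+\varepsilon\sum_{i<j}\psi(z^{U_i})\,q^0+\varepsilon\sum_{i}\varphi(w^{V_i})\,b^i,\\ w^{V_j}&=Az^{V_j}+\varepsilon\sum_{i<j}\varphi(w^{V_i})\,p^0+\varepsilon\sum_{i}\psi(z^{U_i})\,b^i.\end{aligned}\tag{5.8}$$

For small $\varepsilon>0$ it has the form $w=A'z$. Here $A'$ is within $O(\varepsilon)$ of the block diagonal matrix with blocks $A$, so it is a P-matrix.

List the copies as $C_1,\dots,C_{2R}$ in the order given, and put $p^{C_j}=\varepsilon^{2j}p^0$. In LCP$(A',p)$, the pair $(z,w-p)$ satisfies (5.8). Thus each copy satisfies $w^C=Az^C+\beta^C$, where $\beta^C$ is the sum of $p^C$ and the $\varepsilon$-terms.

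Consider a basis whose first nonempty copy is $C_k$. Let $z^0$ be the basic solution of LCP$(A,p^0)$ for the basis of $C_k$, so that $\psi(z^0)>0$. Then $z^{C_k}=\varepsilon^{2k}(z^0+O(\varepsilon))$. Both $z$ and $w-p$ are $O(\varepsilon^{2k})$ on $C_k$, and $O(\varepsilon^{2k+1})$ on all other copies. Hence

$$\beta^{C_j}=\varepsilon^{2j}\big(p^0+O(\varepsilon)\big)\qquad(j\le k).$$

If $k\le R$, then also

$$\beta^{U_j}=\varepsilon^{2k+1}\big(\psi(z^0)q^0+O(\varepsilon)\big)\quad(j>k),\qquad \beta^{V_j}=\varepsilon^{2k+1}\big(\psi(z^0)b^k+O(\varepsilon)\big)\quad(\text{all }j).$$

For small $\varepsilon$, these copies therefore have the signs of $p^0$, $q^0$ and $b^k$, respectively. After perturbing, the first of these facts shows that $p$ is graded at $\emptyset$.

It follows that the run for $p$ from $E$ begins with $R$ phases. In phase $k$, the copies $U_j$ with $j<k$ stay empty and those with $j>k$ stay full. The copy $U_k$ goes from full to empty, and every $V_j$ has the signs of $b^k$.

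Suppose that, of all $2R$ copies, $V_j$ is the one whose largest index is smallest. The largest index of $U_k$ is pivoted in phase $k$, and at that moment nothing in $V_j$ is violated. So $V_j$ ends phase $k$ in the basis $S^k$. In the phases $k\ge2$ it therefore performs the required runs, under the ordering induced by $<$.

Finally, multiply (5.8) by $A^{-1}$ and exchange $z$ with $w$ and $U$ with $V$. The system keeps its form, with $A^{-1}$ in place of $A$. Each right-hand side $b$ becomes $-A^{-1}b$, and the roles of $p^0,\psi$ and $q^0,\varphi$ are exchanged. The same construction thus gives a vector $q$ graded at $E$, whose run from $\emptyset$ covers the case in which that copy is some $U_j$. ∎

**Lemma 5.3 (Ring).** *Let $A'$ be a P-matrix of order $m'$, let $p$ be graded at $\emptyset$, and let $q$ be graded at $E$. There is a nondegenerate P-matrix problem of order $3m'+3$ with the following property. For every ordering, its run from the full basis makes at least*

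$$T(A',p,E,\prec)+T(A',q,\emptyset,\prec)$$

*pivots, for some ordering $\prec$.*

**Proof.** Let $\psi(z)$ be the form of Lemma 5.1 for $p$. We choose three positive constants.

- Choose $\Lambda$ so that $p+gq$ gives the same signs as $q$ for all $g\ge\Lambda$.
- Choose $\eta$ so that $p-\eta q$ gives the same signs as $p$, and $\psi$ stays positive at its nonempty bases. Scale $\psi$ so that $\psi\ge\Lambda+\eta$ at all nonempty bases, for both $p$ and $p-\eta q$.
- At the basis $S$ with right-hand side $p+gq$, write $\psi=\alpha_S+\gamma_Sg$. Choose $\Gamma$ so that $\Gamma\eta\ge\Lambda+\eta$ and $\Gamma>|\gamma_S|+|\alpha_S|/\Lambda$ for all $S$.

There are three *blocks*, numbered modulo 3. Block $i$ consists of a copy of $A'$ and a *guard* with complementary pair $(g_i,\bar g_i)$:

$$w^i=A'z^i+p+g_iq,\qquad \bar g_i=g_i-\theta_i,\qquad\theta_i=\psi(z^{i-1})-\Gamma g_{i-1}-\eta. \tag{5.9}$$

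A guard that is on has $g_i=\theta_i$, and is violated if $\theta_i<0$. A guard that is off has $g_i=0$, and is violated if $\theta_i>0$.

To compute a principal minor, eliminate the chosen indices $S_i$ of the three copies. This contributes three principal minors of $A'$. What remains is a principal minor of the $3\times3$ matrix with unit diagonal, entries $\Gamma-\gamma_{S_i}>0$ in the positions $(i+1,i)$, and zeros elsewhere. Such a minor equals $1$ or $1+\prod_i(\Gamma-\gamma_{S_i})$. So (5.9) has a P-matrix. We perturb its right-hand side, which preserves all the signs found below.

Say that a basis has *type* $i$ if block $i-1$ is empty, block $i$ is nonempty, and block $i+1$ either is empty or has its guard on. In such a basis $\theta_i=-\eta$. So $g_i\in\{0,-\eta\}$, and copy $i$ has the signs of $p$. Next, $\theta_{i+1}\ge\Lambda$. This follows from the scaling of $\psi$ if copy $i$ is nonempty, and from the choice of $\Gamma$ if only its guard is on. There are two cases.

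**Case 1.** Guard $i+1$ is on. Then it is strictly satisfied, copy $i+1$ has the signs of $q$, and $\theta_{i-1}<0$ by the choice of $\Gamma$.

**Case 2.** Block $i+1$ is empty. Then its guard is its only violated index, and $\theta_{i-1}=-\eta$.

In both cases block $i-1$ has no violated index, while block $i$ has one. So the run keeps type $i$ until block $i$ becomes empty. At that moment the basis has type $i+1$, provided block $i+1$ is nonempty.

Fix an ordering, and rotate the numbering so that block 3 has the smallest largest index. Let $I$ be the initial segment ending at that index. Blocks 1 and 2 both have indices outside $I$.

Consider the following member of $F(E,I)$. Block 3 is empty and block 2 is full. Guard 1 is off if it belongs to $I$, and copy 1 solves its face for the vector $p$. This basis has type 1, and by the above no index of $I$ is violated. By Property 2.1, the run from $E$ reaches it.

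From there, block 2 stays full and block 3 stays empty until block 1 is empty. The type is then 2, and block 2 goes from full to empty. When its largest index is pivoted, nothing in block 3 is violated. So by then guard 3 is on, and copy 3 has performed the entire run for $q$ from $\emptyset$ to $E$. Block 3 stays full until the type becomes 3. Then copy 3 performs the entire run for $p$ from $E$ to $\emptyset$. ∎

We can now assemble the example.

**Proof of Theorem 2.2.** Take $A,b^1,b^2,S^1,S^2$ from Theorem 4.2, and let $\hat b^i$ be graded at $S^i$. Apply Lemma 5.2 to the sequence $\hat b^1,b^1,\hat b^2,b^2$, and then apply Lemma 5.3. The result is a nondegenerate P-matrix problem of order

$$n_r=192(24r^2+r+3)+3,$$

whose run from the full basis makes at least $2^{r^2/60000}$ pivots under every ordering. A principal pivot on all indices turns the full basis into the standard one.

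Given $n$, take the largest $r$ with $n_r\le n$, and add $n-n_r$ independent equations $w_i=z_i+1$. Their indices are never pivoted. For large $n$ we have $r^2\ge n/5000$, and (2.2) follows.

It remains to bound the size. The construction makes a bounded number of successive choices of a sufficiently small or large parameter. Each choice must satisfy finitely many strict inequalities. By Cramer's rule, each is a polynomial inequality in the parameter whose degree and coefficient size are polynomial in the size of the data already chosen. By Cauchy's bound on the roots of a polynomial, a parameter of the form $2^{\pm\mathrm{poly}(n)}$ satisfies all of them. ∎

## 6 Concluding Remarks

Consider the number of pivots under the best ordering, for nondegenerate P-matrix problems of order $n$. By Theorem 2.2 and Proposition 2.3, its worst case lies between $2^{cn}$ and $2\cdot3^{n/2}$ for large $n$. So the choice of ordering can lower the base of the bound in [8], but cannot change its exponential nature. We have made no effort to optimize $c$, and the true base is not determined here.

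Since (2.2) holds for all orderings, it holds with probability one for every randomized choice of a fixed ordering. This gives a negative answer to the question in [5] mentioned in the introduction. The same problems are solved in at most $n$ pivots by a suitable run of the flexible method. That run is defined from the solutions of subproblems, so it does not give a polynomial algorithm. It would be interesting to know how many reorderings are needed to guarantee a polynomial run.

Our argument does not cover positive semidefinite matrices or linear programs. The ring (5.9) relies on large gains around a cycle, and its matrix is not positive semidefinite. A different construction would be required for those classes.
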